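# A Short Proof of the Optimal Engagement-Diversity Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baumann, Halpern, Procaccia, Rahwan, Shapira, and Wüthrich model a social network in which every user must see at least $\delta\le 1/T$ of each of $T$ content types. They prove that if each user's retweet probabilities have mean at least $\alpha$ and maximum at most $\beta>0$, this requirement costs at most a fraction $\min\{T\delta(1-\alpha/\beta),(T-1)\delta\}$ of the optimal engagement. The bound is tight for $\alpha\le\beta<1$. We give a short proof that uses one explicit policy and one inequality about a single user. The same argument yields a guarantee for each user separately. We also show that when all users have the same retweet probabilities, the cost does not depend on the follower graph.

## 1 Introduction

A platform that shows its users a broad range of content has less room for the content they like best. For an isolated user, the resulting loss of engagement is easy to compute. In a network it is less clear, because a recommendation also affects the recipient's followers, their followers, and so on.

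Baumann et al. [2023] show that, in a linear model of retweeting, these cascades do not change the worst-case loss. Their bound for arbitrary networks is exactly the bound for an isolated user. Their proof, however, goes through an estimate of the engagement generated by the entire network. This suggests a question:

> *Does the bound for networks follow directly from an inequality about one user?*

We show that it does.

### 1.1 Our Approach and Results

The original proof analyzes two policies, one for each term of the minimum. For the harder term, it solves the unconstrained linear program and splits the optimum according to whether a user follows anyone. It then bounds a weighted sum of the two parts. This step uses monotonicity in the retweet probabilities and the solution of an auxiliary instance in which all of them equal $\beta$.

Our proof needs none of these steps. Given any policy, we let the platform inject a multiple of *the first round of retweets that the policy would have caused*. Such an injection reproduces the policy's whole cascade except for its first step. We therefore never have to estimate the value of a cascade, and only one step remains to be accounted for. A single inequality shows both that the new injection is affordable and that the missing step is compensated. It covers both terms of the minimum at once (Theorem 1).

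As a by-product, $\alpha/\beta$ can be replaced by the smallest ratio of a user's mean retweet probability to that same user's maximum, and the guarantee holds user by user. For homogeneous users, the resulting bound is exact on every graph (Theorem 2).

### 1.2 Related Work

The model and Theorem 1 are due to Baumann et al. [2023]. Our comparisons refer to the arXiv version of their paper, which contains the only earlier proof we know. We take three things from it: the injection that shows everyone exactly $\delta$ of each type, the idea of reusing the budget this injection leaves over, and the tight example. Our contribution is the way the leftover budget is spent. The identity behind it is the standard index shift in a geometric series.

Other papers study diversity of exposure in different models. Vendeville et al. [2022] choose recommendations that maximize a quadratic diversity index under linear propagation equations. Schoeffer et al. [2023] maximize engagement under exposure constraints for two groups of users. Borgs et al. [2023] limit personalization in a multi-armed bandit model. The proofs below do not rely on results from any of these papers.

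## 2 Model and Machinery

We recall the model of Baumann et al. and then record two identities.

### 2.1 Definitions

*Social network instance.* There are $n$ users, $T$ types of tweets, and a directed follower graph $G$ on the users. Set $w_{ij}=1/d_i$ if $i$ follows $j$, where $d_i$ is the number of users whom $i$ follows, and set $w_{ij}=0$ otherwise. User $j$ retweets a tweet of type $t$ with probability $p_{tj}\in[0,1)$. Type $t$ spreads according to the matrix $\mathbf A_t$ with entries
$$A_{tij}=w_{ij}\,p_{tj}.$$
This matrix is nonnegative and its row sums are less than $1$.

*Policies and limiting states.* An *injection policy* is an array $\mathbf b=(b_{ti})\ge0$ that satisfies the budget constraint $\sum_t b_{ti}\le1$ for every user $i$. We write $\mathbf A\mathbf b$ for the array $(\mathbf A_t\mathbf b_t)_t$ and $\mathbf 1$ for an all-ones array or vector. Inequalities between arrays are entrywise. The *limiting state*
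$$\mathbf x(\mathbf b)=(\mathbf I-\mathbf A)^{-1}\mathbf b=\mathbf b+\mathbf A\mathbf b+\mathbf A^2\mathbf b+\cdots$$
records how much of each type each user sees. The series converges by the bound on row sums, and $\mathbf x(\mathbf b)\ge\mathbf b$ for every policy.

*Engagement and diversity.* The engagement of user $i$ and the total engagement are
$$\operatorname{eng}_i(\mathbf b)=\sum_t p_{ti}\,x(\mathbf b)_{ti},\qquad \operatorname{eng}(\mathbf b)=\sum_i\operatorname{eng}_i(\mathbf b).$$
A policy is *$\delta$-diverse* if $\mathbf x(\mathbf b)\ge\delta\mathbf 1$. As in the original paper, we assume $0\le\delta\le1/T$ throughout, so the policy $\mathbf 1/T$ is $\delta$-diverse.

*Cost of $\delta$-diversity.* Let $OPT^{eng}$ be the maximum engagement of a policy, and let $OPT^\delta$ be the maximum over $\delta$-diverse policies. Define
$$\operatorname{cost}^\delta(G,\mathbf p)=1-\frac{OPT^\delta}{OPT^{eng}}.$$
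The denominator vanishes only when $\mathbf p=0$, in which case we set the cost to $0$.

### 2.2 Two Identities

The map $\mathbf x(\cdot)=(\mathbf I-\mathbf A)^{-1}(\cdot)$ is linear and is defined on all arrays. Its definition gives
$$\mathbf x(\mathbf 1-\mathbf A\mathbf 1)=\mathbf 1,\qquad \mathbf x(\mathbf A\mathbf b)=\mathbf x(\mathbf b)-\mathbf b.\tag{1}$$

## 3 Bounds on the Engagement-Diversity Tradeoff

To make a policy diverse, we scale it down and add multiples of the two injections in (1). The first supplies diversity, and the second recovers engagement.

**Definition.** Given a policy $\mathbf b$ and a number $\kappa\ge0$, the *$\delta$-shifted injection* is
$$\mathbf b'=(1-T\delta)\,\mathbf b+\delta\,(\mathbf 1-\mathbf A\mathbf 1)+\kappa\delta\,\mathbf A\mathbf b.\tag{2}$$

**Theorem 1** (Baumann et al. [2023]). *Let $\alpha\le\beta$ and $\beta>0$. Suppose that every user $i$ has $\frac1T\sum_t p_{ti}\ge\alpha$ and $\max_t p_{ti}\le\beta$. Then, on every graph $G$,*
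$$\operatorname{cost}^\delta(G,\mathbf p)\le\min\left\{T\delta\left(1-\frac\alpha\beta\right),\,(T-1)\delta\right\}.$$
*For all such $\alpha,\beta$ with $\beta<1$, some instance satisfying the hypotheses attains equality.*

The condition $\beta<1$ is implicit in the original tightness claim, whose example uses $\beta$ as a retweet probability. The remark after the proof settles the case $\beta\ge1$.

*Proof.* Let $\kappa=\max\{T\alpha/\beta,\,1\}\in[1,T]$, so that the claimed bound is $(T-\kappa)\delta$. Every user $j$ satisfies
$$\kappa\max_t p_{tj}\le\sum_t p_{tj}.\tag{3}$$
This is clear if $\kappa=1$, and otherwise the left side is at most $\kappa\beta=T\alpha$. Now let $\mathbf b$ be any policy. Since $\sum_t p_{tj}b_{tj}\le\max_t p_{tj}$, inequality (3) gives
$$s_j:=\sum_t p_{tj}\,(1-\kappa b_{tj})\ge0.$$

The three terms of $\mathbf b'$ in (2) are nonnegative, and each user $i$ receives
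$$\sum_t b'_{ti}=(1-T\delta)\sum_t b_{ti}+T\delta-\delta\sum_j w_{ij}s_j\le1.$$
So $\mathbf b'$ is a policy. It is $\delta$-diverse because, by (1),
$$\mathbf x(\mathbf b')=(1-T\delta)\,\mathbf x(\mathbf b)+\delta\mathbf 1+\kappa\delta\,\big(\mathbf x(\mathbf b)-\mathbf b\big)\ge\delta\mathbf 1.$$
Multiplying entry $(t,i)$ of this equality by $p_{ti}$ and summing over $t$ gives
$$\operatorname{eng}_i(\mathbf b')=\big(1-(T-\kappa)\delta\big)\operatorname{eng}_i(\mathbf b)+\delta s_i.\tag{4}$$
Since $s_i\ge0$, summing over $i$ for an optimal $\mathbf b$ proves the bound.

For tightness, take one user and no edges, so that $\mathbf x(\mathbf b)=\mathbf b$. Choose retweet probabilities $p_1,\dots,p_T$ with maximum $\beta$ and sum $\kappa\beta\ge T\alpha$, which is possible because $1\le\kappa\le T$. Then $OPT^{eng}=\beta$, while every $\delta$-diverse policy has
$$\operatorname{eng}(\mathbf b)=\beta\sum_t b_t-\sum_t(\beta-p_t)\,b_t\le\beta\big(1-(T-\kappa)\delta\big).\qquad\blacksquare$$

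*Remark.* For $\beta\ge1$ and $\delta>0$, the bound is attained within the model exactly when $\alpha<1/T$. If $\alpha<1/T$, replace $\beta$ by any $\beta'\in(\max\{T\alpha,0\},1)$. The bound remains $(T-1)\delta$, and the example above attains it. If $\alpha\ge1/T$, any instance satisfying the hypotheses also satisfies them with $\beta'=\max_{t,i}p_{ti}<1$. Its cost is then at most $T\delta(1-\alpha/\beta')$, which is strictly below both terms of the minimum.

This completes the proof of the original result. The argument used $\alpha$ and $\beta$ only to obtain (3), and this observation gives a sharper statement. For $\mathbf p\ne0$, let
$$\kappa(\mathbf p)=\min_{i\,:\,\max_t p_{ti}>0}\ \frac{\sum_t p_{ti}}{\max_t p_{ti}}\in[1,T].$$

**Theorem 2.** *Let $G$ be any graph, let $\mathbf p\neq0$, and put $\theta=1-(T-\kappa(\mathbf p))\delta$.*

1. *For every policy $\mathbf b$ there is a $\delta$-diverse policy $\mathbf b'$ with $\operatorname{eng}_i(\mathbf b')\ge\theta\operatorname{eng}_i(\mathbf b)$ for all users $i$. In particular, $\operatorname{cost}^\delta(G,\mathbf p)\le(T-\kappa(\mathbf p))\delta$.*
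2. *If users are homogeneous, meaning that $p_{ti}=q_t$ for all $t$ and $i$, then $\operatorname{cost}^\delta(G,\mathbf p)=(T-\kappa(\mathbf p))\delta$.*

Unlike $\alpha/\beta$, the quantity $\kappa(\mathbf p)$ is unchanged when one user's probabilities are all multiplied by a positive constant. The first part therefore does not weaken when some users are far more active than others. For homogeneous users, Baumann et al. already state the upper bound. The second part shows that every graph attains it.

*Proof.* Inequality (3) holds with $\kappa=\kappa(\mathbf p)$. The argument from (3) to (4) then proves the first part.

For the second part, assume without loss of generality that $q_1=\max_t q_t$. Write $\mathbf W=(w_{ij})$, so that $\mathbf A_t=q_t\mathbf W$. Let $\mathbf b$ be a $\delta$-diverse policy with limiting state $\mathbf x$, and let $\mathbf r=\sum_t q_t\mathbf x_t$ be its vector of user engagements. Summing $\mathbf x_t=\mathbf b_t+q_t\mathbf W\mathbf x_t$ over $t$ gives $\sum_t\mathbf x_t\le\mathbf 1+\mathbf W\mathbf r$. Since $\mathbf x_t\ge\delta\mathbf 1$ and $\sum_t(q_1-q_t)=q_1(T-\kappa(\mathbf p))$, we get
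$$\mathbf r=q_1\sum_t\mathbf x_t-\sum_t(q_1-q_t)\,\mathbf x_t\le\theta q_1\mathbf 1+\mathbf A_1\mathbf r.$$
The matrix $(\mathbf I-\mathbf A_1)^{-1}$ is nonnegative, so $\mathbf r\le\theta\,q_1(\mathbf I-\mathbf A_1)^{-1}\mathbf 1$. The right side is $\theta$ times the engagement vector of the policy that gives every user one unit of type $1$. As $\theta\ge0$, it follows that $OPT^\delta\le\theta\,OPT^{eng}$, which matches the first part. $\blacksquare$

## 4 Discussion

The proofs use only two properties of the network: the weights $w_{ij}$ are nonnegative, and each row sums to at most $1$. The results therefore also hold when users divide their attention unevenly among the people they follow.

The transformation (2) is local. Given $\kappa$ and $\delta$, a user's new injection depends only on their old injection and on the old injections and retweet probabilities of the users they follow. It can be applied to any existing policy without inverting a matrix or solving a linear program.

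The argument does depend on linear propagation, through (1). It does not address models in which attention saturates, and it would be interesting to know whether a comparable bound holds there.

## References

F. Baumann, D. Halpern, A. D. Procaccia, I. Rahwan, I. Shapira, and M. Wüthrich. 2023. Optimal Engagement-Diversity Tradeoffs in Social Media. arXiv:2303.03549. Conference version in *Proceedings of the ACM Web Conference (WWW)*, 2024, doi:10.1145/3589334.3645713.

C. Borgs, J. Chayes, C. Ikeokwu, and E. Vitercik. 2023. Disincentivizing Polarization in Social Networks. arXiv:2305.14537.

J. Schoeffer, A. Ritchie, K. Naggita, F. Monachou, J. Finocchiaro, and M. Juarez. 2023. Online Platforms and the Fair Exposure Problem under Homophily. In *Proceedings of the 37th AAAI Conference on Artificial Intelligence (AAAI)*.

A. Vendeville, A. Giovanidis, E. Papanastasiou, and B. Guedj. 2022. Opening up Echo Chambers via Optimal Content Recommendation. arXiv:2206.03859.
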